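\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\dhsic}{\widehat{\mathrm{dHSIC}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}

\begin{document}

\title{Permutation distributions of stable statistics\\ with any number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\section*{Abstract}
\end{center}
A permutation test of joint independence shuffles each of $d$ variables separately and recomputes a statistic such as dHSIC. The main contribution of this work is an invariance principle for the resulting distribution, in which $d$ may depend on the sample size $n$ in any way. The statistic must ignore the order of the observations, but need have no algebraic form. We assume that its change when two observations are reshuffled has mean square $O(1/n)$ and satisfies a Lindeberg condition. Its permutation distribution is then asymptotically that of a Gaussian polynomial, whose coefficients are Hoeffding-type kernels evaluated on one permuted dataset. The proof rests on a Hoeffding expansion for vectors of permutations, with a remainder bound that holds uniformly in $d$. As an application, for Gaussian kernels of sufficiently large bandwidth and bounded variables with variances bounded below, a single vector of permutations consistently estimates the exact dHSIC $p$-value, under the null and under alternatives, however many variables there are.

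\section{Introduction}

The statistic dHSIC was introduced in \cite{pfister} to test joint independence of $d$ random variables, extending the HSIC test of \cite{gretton}. It is usually calibrated by applying an independent random permutation to each variable. Rindt, Sejdinovic and Steinsaltz \cite{rss} proved that this test is consistent for fixed $d$, by showing that the permuted statistic tends to zero. They also asked how many permutations should be drawn, and observed that the answer depends on the exact $p$-value $p_D$, whose behaviour is hard to describe.

To describe $p_D$ one needs the whole permutation distribution, on the scale of its own fluctuations. There are two obstacles. First, independence statistics are seldom close to linear. They are degenerate quadratic forms, or suprema over classes of functions as in \cite{romano}. Second, $d$ may be large. The argument of \cite{rss} uses that two permuted observations involve $2d$ distinct indices, an event whose probability tends to one only if $d=o(\sqrt n)$. When $d/n\to\infty$, even a pair of permuted observations can be asymptotically singular to an independent pair drawn from the product of the empirical marginals.

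We deal with both obstacles together. Fix the data, and let $T$ be any real function of the permuted dataset that ignores the order of the observations. Let $\Delta$ be $T$ minus its average over all reshufflings of the first two observations, and put $J=n\E\Delta^2$. We call a sequence of statistics \emph{stable} if $J$ is bounded. In Section \ref{sec:def} we attach to $T$ kernels $f_1,f_2,\dots$, analogous to those of Hoeffding \cite{h48}. Writing $R_I$ for the permuted observations with indices in $I$, and $Z_i$ for independent standard normal variables, we consider
\[
H_r=\sum_{1\le |I|\le r}f_{|I|}(R_I),\qquad
G_r=\sum_{1\le |I|\le r}f_{|I|}(R_I)\prod_{i\in I}Z_i .
\]
Our first result (Theorem \ref{thm:hoeffding}) is that for each fixed $r$,
\[
\E(T-\E T-H_r)^2\le\Big(\frac1{r+1}+o(1)\Big)J\qquad(n\to\infty),
\]
uniformly over $d$ and $T$. The main result (Theorem \ref{thm:main}) concerns stable statistics for which $\Delta$ satisfies a Lindeberg condition. It says that the law of $T-\E T$ is approximated by the law of $G_r$ \emph{given the permutations}, as $n\to\infty$ and then $r\to\infty$. No condition is placed on $d$. Both hypotheses hold automatically for the statistics of \cite{romano} on their usual $\sqrt n$ scale, for every uniformly bounded class of functions and every dataset.

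For standardized statistics of bounded degree, which include all U- and V-statistics of fixed order, stability is automatic and the Lindeberg condition gives convergence in Kolmogorov distance (Theorem \ref{thm:degree}). Section \ref{sec:howmany} applies this to dHSIC, where the coefficients are explicit, and verifies the Lindeberg condition for a family of kernels.

\section{Background}

\subsection{dHSIC}

Let $D=(x_1,\dots,x_n)$, where $x_i=(x_i^1,\dots,x_i^d)$, and let $[n]=\{1,\dots,n\}$. For a vector $\psi=(\psi^1,\dots,\psi^d)$ of permutations of $[n]$, the $i$th observation of $\psi D$ is $(x^1_{\psi^1(i)},\dots,x^d_{\psi^d(i)})$. Given a reproducing kernel for each variable, write $k^j(u,v)$ for its value at $(x^j_u,x^j_v)$, and $m_j(u)=n^{-1}\sum_v k^j(u,v)$. The estimator of \cite{pfister} satisfies
\begin{equation}\label{eq:dhsic}
n^2\,\dhsic(\psi D)=\sum_{i,i'}\prod_{j=1}^d k^j(\psi^j(i),\psi^j(i'))-2n\sum_i\prod_{j=1}^d m_j(\psi^j(i))+\text{const},
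\end{equation}
where the constant does not depend on $\psi$.

\subsection{Functions on a grid}

A \emph{grid of side $N$} is a product of $d$ sets of size $N$, with the uniform distribution. Functions on each factor split into constants and centred functions. \emph{Level $\ell$} is the span of the tensor products with exactly $\ell$ centred factors. Different levels are orthogonal.

Suppose $f$ has no component at levels $0$ and $1$. Choose a subgrid $\Gamma$ by taking an independent uniform $s$-subset of each factor, and put $\theta=(N-s)/(s(N-1))\le 1/s$. Let $L_\Gamma f$ be the part of the restriction $f|_\Gamma$ at levels $0$ and $1$ of $\Gamma$. Then
\begin{equation}\label{eq:subgrid}
\E\Big(\avg_{\Gamma} f\Big)^2\le\theta^2\|f\|^2,\qquad \E\|L_\Gamma f\|^2\le 2\theta\|f\|^2 .
\end{equation}
Indeed, in one factor the expected squared mean over the subset is a quadratic form with eigenvalue $1$ on constants and $\theta$ on centred functions. For the expected variance over the subset the eigenvalues are $0$ and $1-\theta$. Taking tensor products, the two forms in \eqref{eq:subgrid} have eigenvalues $\theta^\ell$ and $\theta^\ell+\ell\theta^{\ell-1}(1-\theta)$ at level $\ell$. The latter is the probability of at most one success in $\ell\ge2$ trials with failure probability $\theta$, so it is at most $2\theta$.

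\subsection{Standard results}

We use the following facts.
\begin{enumerate}
\item[(K)] (Kneser graph \cite{lovasz}.) Let $S,S'$ be uniformly random disjoint $t$-subsets of an $N$-set. The functions on $t$-subsets decompose orthogonally as $\mathcal V_0\oplus\dots\oplus\mathcal V_t$, where $\mathcal V_e$ lies in the span of the indicators $1\{B\subset S\}$ with $|B|=e$. The operator $f\mapsto\E[f(S')\mid S]$ acts on $\mathcal V_e$ as the scalar $(-1)^e\prod_{a=0}^{e-1}\frac{t-a}{N-t-a}$, of modulus at most $(t/(N-t))^e$.
\item[(Y)] (Young's rule \cite{sagan}.) In an irreducible representation of $S_{2s}$, the vectors fixed by $S_s\times S_s$ form a space of dimension one if the shape is $(2s-e,e)$ with $0\le e\le s$, and of dimension zero otherwise.
\item[(H)] (Hypercontractivity \cite{odonnell}.) A polynomial $X$ of degree at most $r$ in independent random signs, or in independent normal variables, satisfies $\|X\|_p\le(p-1)^{r/2}\|X\|_2$ for $p\ge2$.
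\item[(C)] (Carbery and Wright \cite{cw}.) A nonconstant polynomial $X$ of degree at most $r$ in independent normal variables satisfies $\sup_t\Pp(|X-t|\le\epsilon\sd X)\le Cr\epsilon^{1/r}$.
\item[(R)] (Rio \cite{rio}.) If $\E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2$.
\end{enumerate}

\section{Two approximations of a permuted statistic}\label{sec:def}

\subsection{Notation}

\begin{setting}
The permutations $\psi^1,\dots,\psi^d$ of $[n]$ are independent and uniform. We call $\psi^j$ a column and $R_i=(\psi^1(i),\dots,\psi^d(i))$ a row, and write $R_I=(R_i)_{i\in I}$. A \emph{statistic} is a real function $T$ of $(R_1,\dots,R_n)$ that is unchanged when the rows are reordered. It has \emph{degree at most $r$} if it is a sum of functions of at most $r$ rows each.
\end{setting}

The data are fixed and are absorbed into $T$. Holding $\psi^1$ at the identity, as in \cite{rss}, does not change the law of a statistic. By \eqref{eq:dhsic}, dHSIC has degree at most two for every $d$. Norms without a subscript are $L^2$ norms.

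For $I\subset[n]$ define
\[
A_IF=\E[F\mid R_i,\ i\notin I],\qquad \Gamma_I=\psi^1(I)\times\dots\times\psi^d(I).
\]
The operator $A_I$ averages $F(\psi\sigma)$ over $\sigma\in\Sym(I)^d$. It is an orthogonal projection, and $A_I$ commutes with $A_{I'}$ if the sets are disjoint or nested. Given the rows outside $I$, the rows in $I$ follow Setting 1 on the grid $\Gamma_I$. We shall often apply results conditionally in this way. Finally, put
\[
\Delta=T-A_{\{1,2\}}T,\qquad J=n\|\Delta\|^2 .
\]

\subsection{Defining the two approximations}

A \emph{kernel of order $k$} is a symmetric function $h$ of $k$ rows, with norm $\|h\|=\|h(R_1,\dots,R_k)\|$. We write $Uh=\sum_{|I|=k}h(R_I)$.

\begin{definition}(Reduced kernel)
A kernel $h$ of order $k\ge1$ is reduced if
\[
\E[h(R_1,\dots,R_k)\mid R_1,\dots,R_{k-1},\psi^j(k)]=0\qquad\text{for all }j\in[d].
\]
The reduced part of a kernel is its orthogonal projection onto the reduced kernels.
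\end{definition}

Thus, when all arguments but one are fixed, a reduced kernel has no component at levels $0$ and $1$ of the remaining grid. For independent data one removes only level $0$. Here level $1$ must go too, because a sum over a whole column is not random.

\begin{definition}(Hoeffding sum and Gaussian polynomial)
Let $f_k$ be the reduced part of $\E[T\mid R_1,\dots,R_k]$. Let $Z_1,\dots,Z_n$ be independent standard normal variables, independent of $\psi$. Then
\[
H_r=\sum_{k=1}^r Uf_k,\qquad G_r=\sum_{k=1}^r\sum_{|I|=k}f_k(R_I)\prod_{i\in I}Z_i .
\]
\end{definition}

By symmetry a statistic is independent of any single column. Hence $f_1=\E[T\mid R_1]-\E T$.

\section{Relevant work on permutation distributions}

For one random permutation, the normal approximation of linear statistics is due to Hoeffding \cite{h51}, with the optimal rate found by Bolthausen \cite{bolthausen} and extended to nearly linear statistics in \cite{bg}. Normal approximation of double-indexed statistics is treated in \cite{zhao,bc}, using a splitting into linear and degenerate parts. Shi, Drton and Han \cite{sdh} obtained non-normal limits for certain degenerate multiple-indexed statistics, and theirs is the closest earlier result to Theorem \ref{thm:degree}. Minimax results for permutation tests of independence of two variables are in \cite{bks,kbw}. For random subsets, a Hoeffding decomposition is given in \cite{blg} and an invariance principle in \cite{fkmw}.

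The rows in Setting 1 form a Latin hypercube. Central limit theorems for linear statistics of Latin hypercubes with fixed $d$ are in \cite{owen92,loh}. Bounds that hold for every $d$ include Owen's variance bound \cite{owen97} and the functional inequalities of Caputo and Parisi \cite{cp} for the chain that reshuffles two rows. Our Lemma \ref{lem:poincare} belongs to this family. We prove it with the recursion of Carlen, Carvalho and Loss \cite{ccl} and do not regard it as new.

For independent observations, the counterparts of our results are the remainder bound behind the Efron--Stein inequality \cite{es}, the limit theorem for symmetric statistics of \cite{dm}, the invariance principles of \cite{rotar,moo}, and the multiplier bootstrap for degenerate U-statistics of \cite{dehling}. We borrow the replacement method from \cite{rotar,moo} and symmetrization from \cite{dg}.

What must be supplied is a source of independence that does not deteriorate with $d$. We cut the rows into blocks of a large constant size and condition on the grid of every block, after which the blocks are independent. A split into two halves is used for one permutation in the decoupling inequality of Zou, Xu, Ding and Han \cite{zou}, at the cost of a constant factor. Our main observation is that, with many blocks, the conditioning removes almost nothing from a stable statistic, and the resulting Hoeffding components hardly depend on the grids of the other blocks.

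\section{Hoeffding expansion of permuted statistics}

Constants $C$ and those implicit in $O(\cdot)$ may depend on the orders of the kernels involved, on a test function, and on bounds assumed in the statement. They never depend on $n$ or $d$. Dependence on the block size $s$ is shown by a subscript.

\subsection{Approximation by statistics of bounded degree}

\begin{lemma}(Poincar\'e inequality)\label{lem:poincare}
Divide $[n]$ into $q\ge2$ blocks $I_1,\dots,I_q$ of equal size, and let $F$ be a function of the grids $\Gamma_p=\Gamma_{I_p}$. Then
\[
\avg_p\Var\E[F\mid\Gamma_p]\le\frac{\Var F}{q-1},\qquad
\Var F\le(q-1)\avg_{p<p'}\|F-A_{I_p\cup I_{p'}}F\|^2 .
\]
\end{lemma}
\begin{proof}
Both claims are immediate for $q=2$, so let $q\ge3$. The operator $\mathcal K:g\mapsto\E[g(\Gamma_2)\mid\Gamma_1]$ is a tensor power of the one in (K). Its eigenvalues on centred functions therefore lie in $[-(q-1)^{-1},(q-1)^{-2}]$. For centred $g_1,\dots,g_q$ with average $\bar g$,
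\[
\Big\|\sum_pg_p(\Gamma_p)\Big\|^2
=q\langle\bar g,(1+(q-1)\mathcal K)\bar g\rangle+\sum_p\langle g_p-\bar g,(1-\mathcal K)(g_p-\bar g)\rangle
\le\frac q{q-1}\sum_p\|g_p\|^2 .
\]
Take $g_p=\E[F\mid\Gamma_p]-\E F$. Then $\sum_p\|g_p\|^2=\langle F-\E F,\sum_pg_p(\Gamma_p)\rangle$, and Cauchy--Schwarz gives the first claim. It follows that
\[
\Var F\le\frac{q-1}{q-2}\avg_p\E\Var(F\mid\Gamma_p).
\]
The second claim follows by induction on $q$, applied conditionally on $\Gamma_p$.
\end{proof}

With blocks of size one we obtain, for every statistic $T$ and every nonempty $I\subset[n]$,
\begin{equation}\label{eq:poincare}
\Var\E[T\mid R_1]\le\frac{\Var T}{n-1},\qquad \|T-A_IT\|^2\le(|I|-1)\|\Delta\|^2,\qquad \Var T\le J .
\end{equation}
The bound for reshuffling a set grows with its size. The next bound does not.

\begin{lemma}(Merging two blocks)\label{lem:merge}
If $T$ is a statistic and $I,I'$ are disjoint sets of size $s$, then
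$\|A_IA_{I'}T-A_{I\cup I'}T\|^2\le2\|\Delta\|^2$.
\end{lemma}
\begin{proof}
Condition on the other rows. By \eqref{eq:poincare} it suffices to show that $\|A_IA_{I^c}T\|^2\le\|T\|^2/s$ when $n=2s$ and $\E T=0$.

Let $T_j=\E[T\mid\psi^1,\dots,\psi^j]-\E[T\mid\psi^1,\dots,\psi^{j-1}]$. We have $A_IA_{I^c}=\prod_jB_I^j$, where $B^j_I$ averages column $j$ over $\Sym(I)\times\Sym(I^c)$. These projections commute with each other and with the conditional expectations defining $T_j$. Hence
\[
\|A_IA_{I^c}T\|^2=\sum_j\|A_IA_{I^c}T_j\|^2\le\sum_j\langle T_j,B^j_IT_j\rangle .
\]
The left side does not depend on $I$, so we may average the right side over all $s$-sets $I$. By Schur's lemma and (Y), the averaged operator acts on a representation of shape $(2s-e,e)$ as the reciprocal of its dimension, and on all other shapes as zero. For $e\ge1$ the shape contains $(s,1)$, so it has at least $s$ standard tableaux and its dimension is at least $s$. The case $e=0$ does not occur, because $T_j$ has mean zero in column $j$. The average is thus at most $\sum_j\|T_j\|^2/s$.
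\end{proof}

From now on, given $s$, let $q=\lfloor n/s\rfloor$, let $I_1,\dots,I_q$ be consecutive blocks of size $s$ with $1\in I_1$, and let $I_0$ contain the remaining rows. Let $\G$ be generated by $\Gamma_1,\dots,\Gamma_q$ and $R_{I_0}$. Given $\G$, the blocks $R_{I_1},\dots,R_{I_q}$ are independent, and $E_p=A_{I_p}$ integrates out block $p$. For $P\subset[q]$ put
\[
\Pi_P=\prod_{p\in P}(1-E_p)\prod_{p\in[q]\setminus P}E_p,\qquad \Pi_k=\sum_{|P|=k}\Pi_P .
\]
The $\Pi_P$ are mutually orthogonal projections that sum to the identity. By \eqref{eq:poincare},
\begin{equation}\label{eq:es}
\sum_kk\|\Pi_kT\|^2=\sum_p\|T-E_pT\|^2\le J .
\end{equation}
Each $\Pi_PT$ still depends on all rows, through $\G$. We now remove that dependence.

\begin{theorem}(Approximation in bounded degree)\label{thm:jackson}
For all $n\ge2$, $d\ge1$ and $s\ge1$, and every statistic $T$, there is a statistic $T'$ of degree at most $2s^2$ with $\|T-T'\|^2\le5J/s$.
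\end{theorem}
\begin{proof}
If $n<2s^2$ take $T'=T$. Otherwise $q\ge2s$. For $|P|<s$ let $O_P$ be the union of the blocks $I_p$ with $p\in[q]\setminus P$, and set
\[
T''=\sum_{|P|<s}A_{O_P}\Pi_PT .
\]
Each summand depends on fewer than $s^2$ rows. Since $A_{O_P}$ commutes with $\Pi_P$, orthogonality and \eqref{eq:es} give
\[
\|T-T''\|^2\le\frac Js+\sum_{|P|<s}\|(1-A_{O_P})\Pi_PT\|^2 .
\]
Given the rows outside $O_P$, the function $\Pi_PT$ depends only on the grids of the $q-|P|>q/2$ blocks in $O_P$. Lemma \ref{lem:poincare} yields
\[
\|(1-A_{O_P})\Pi_PT\|^2\le\frac4q\sum_{p<p',\ p,p'\notin P}\|(1-A_{I_p\cup I_{p'}})\Pi_PT\|^2 .
\]
Fix $p$ and $p'$. As $P$ ranges over the subsets of $[q]\setminus\{p,p'\}$, the functions $(1-A_{I_p\cup I_{p'}})\Pi_PT$ are orthogonal and sum to $E_pE_{p'}T-A_{I_p\cup I_{p'}}T$. By Lemma \ref{lem:merge} their squared norms sum to at most $2\|\Delta\|^2$. Therefore
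\[
\|T-T''\|^2\le\frac Js+\frac4q\binom q2\,2\|\Delta\|^2\le\frac{5J}s .
\]
Let $T'$ be the average of $T''$ over all orderings of the rows. This averaging fixes $T$ and does not increase norms.
\end{proof}

\subsection{Statistics of bounded degree}

\begin{lemma}(Decay of correlations)\label{lem:cov}
Let $h$ be reduced of order $k\le n/2$. If $|I|=k$, $|I'|\le k$ and $t=|I\setminus I'|\ge1$, then
\[
\|\E[h(R_I)\mid R_{I'}]\|\le\Big(\frac t{n-k}\Big)^{2t}\|h\| .
\]
\end{lemma}
\begin{proof}
By adding rows outside $I$ to $I'$ we may assume $|I'|=k$. Condition on $R_{I\cap I'}$, which leaves a grid of side $N=n-k+t$. Given $\Gamma_{I\setminus I'}$, the rows in $I\setminus I'$ are independent of the others. So the conditional expectation is obtained by applying the $d$th tensor power of the operator in (K) to $\E[h\mid\Gamma_{I\setminus I'}]$.

An element of $\mathcal V_{e_1}\otimes\dots\otimes\mathcal V_{e_d}$ is a sum of functions that each depend on $e=\sum_je_j$ of the entries $\psi^j(i)$, $i\in I\setminus I'$. If $e<2t$, each such function involves at most one entry from some row of $I\setminus I'$, and is therefore orthogonal to $h$. If $e\ge2t$, the eigenvalue has modulus at most $(t/(n-k))^{2t}$.
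\end{proof}

For tuples $\mathbf h=(h_1,\dots,h_r)$ of reduced kernels of orders $1,\dots,r$, write
\[
U\mathbf h=\sum_kUh_k,\qquad[\mathbf h,\mathbf h']=\sum_k\binom nk\langle h_k,h_k'\rangle,\qquad|\mathbf h|^2=[\mathbf h,\mathbf h].
\]
For $k\ge k'$ there are $O(n^{k'+t})$ pairs with $|I|=k$, $|I'|=k'$ and $|I\setminus I'|=t$. Summing Lemma \ref{lem:cov} over $t\ge1$ gives
\begin{equation}\label{eq:isometry}
\langle U\mathbf h,U\mathbf h'\rangle=[\mathbf h,\mathbf h']+O(n^{-1})\,|\mathbf h|\,|\mathbf h'| .
\end{equation}
In the same way, for any family $\mathcal I$ of $k$-sets,
\begin{equation}\label{eq:family}
\Big\|\sum_{I\in\mathcal I}h_k(R_I)\Big\|^2\le C\,|\mathcal I|\,\|h_k\|^2 .
\end{equation}

\begin{lemma}(Reduced representation)\label{lem:rep}
Fix $r$, let $n$ be large in terms of $r$, and put $\mathbf f=(f_1,\dots,f_r)$.
\begin{enumerate}
\item[(a)] Every statistic satisfies $|\mathbf f|\le(1+O(n^{-1}))\sd T$.
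\item[(b)] A statistic of degree at most $r$ can be written $T=\E T+U\mathbf h$ with reduced kernels. If $K$ has order $r$ and $T-UK$ has degree at most $r-1$, then $h_r$ can be taken to be the reduced part of $K$. Moreover
\[
\Var T=(1+O(n^{-1}))|\mathbf h|^2,\qquad|\mathbf f-\mathbf h|=O(n^{-1})\sd T,\qquad J\le C\Var T .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By the definition of $f_k$, every reduced tuple $\mathbf u$ satisfies $[\mathbf f,\mathbf u]=\langle T-\E T,U\mathbf u\rangle$. Taking $\mathbf u=\mathbf f$ and using \eqref{eq:isometry} proves (a).

For (b), averaging over orderings of the rows shows that a kernel $K$ as in the statement exists. Let $h_r$ be its reduced part. Then $K-h_r$ is a sum of symmetrizations of functions $F(R_1,\dots,R_{r-1},\psi^j(r))$. Summing such a function over the choice of its last row gives the sum of $F(R_1,\dots,R_{r-1},v)$ over $v\notin\psi^j([r-1])$, which is a function of $r-1$ rows. So $T-Uh_r$ has degree at most $r-1$, and the representation follows by induction.

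The variance formula is \eqref{eq:isometry}. Next, $[\mathbf f-\mathbf h,\mathbf u]=\langle U\mathbf h,U\mathbf u\rangle-[\mathbf h,\mathbf u]=O(n^{-1})|\mathbf h||\mathbf u|$, and we take $\mathbf u=\mathbf f-\mathbf h$. Lastly, $\|\Delta\|$ is at most the norm of the sum of those terms of $U\mathbf h$ that involve row $1$ or $2$. By \eqref{eq:family} this is $O(n^{-1/2})|\mathbf h|$.
\end{proof}

\subsection{The expansion for general statistics}

We next compare $Uf_k$ with $\Pi_kT$. Take $s\ge3$. Let $M_p$ be the operator on functions on $\Gamma_p$ that multiplies level $0$ by zero and level $\ell\ge1$ by $1+(s-1)(-1/(s-1))^\ell$. For distinct $i,i'\in I_p$, the map $g\mapsto\E[g(R_{i'})\mid\G,R_i]$ multiplies level $\ell$ by $(-1/(s-1))^\ell$. Hence $X=(1-E_p)\sum_{i\in I_p}g(R_i)$ satisfies
\begin{equation}\label{eq:M}
\E[X\mid\G,R_i]=(M_pg)(R_i),\qquad\E[X^2\mid\G]=s\langle g,M_pg\rangle .
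\end{equation}
Note that $M_p$ vanishes on levels $0$ and $1$, and that its other eigenvalues are within $1/(s-1)$ of $1$.

For $P\subset[q]$ with $|P|=k$, let $\mathcal I_P$ be the family of the $s^k$ sets consisting of one element from each $I_p$, $p\in P$. For $Q\subset P$ and a kernel $h$ of order $k$, put $I_Q=\bigcup_{p\in Q}I_p$ and
\[
X_P^Q=\prod_{p\in Q}(1-E_p)\sum_{I\in\mathcal I_P}h(R_I)\prod_{i\in I\setminus I_Q}Z_i .
\]
The blocks in $Q$ are centred, and the other blocks of $P$ carry multipliers.

\begin{lemma}(Reduced kernels on blocks)\label{lem:block}
If $h$ is reduced, then for $Q\subset P$ and $I\in\mathcal I_P$,
\[
\|X_P^Q\|^2=(1+O(s^{-1}))\,s^k\|h\|^2,\qquad
\big\|\E[X_P^P\mid\G,R_I]-h(R_I)\big\|^2\le\frac Cs\|h\|^2 .
\]
\end{lemma}
\begin{proof}
Given $\G$, regard $h$ as a function on $\prod_{p\in P}\Gamma_p$, on which $R_I$ is uniform. By \eqref{eq:M} and independence of the blocks,
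\[
\|X_P^Q\|^2=s^k\,\E\Big\langle h,\prod_{p\in Q}M_p\,h\Big\rangle,\qquad
\E[X^P_P\mid\G,R_I]=\Big(\prod_{p\in P}M_p\,h\Big)(R_I).
\]
Let $L_p$ project onto levels $0$ and $1$ in the argument belonging to block $p$. All these operators commute. Comparing eigenvalues, both $|1-\prod_{p\in Q}M_p|$ and its square are at most $C\sum_{p\in P}(L_p+1/s)$.

It remains to show that $\E\|L_ph\|^2\le2\|h\|^2/s$. Condition only on the $k-1$ rows of $I$ outside block $p$. Then $h$ is a function without levels $0$ and $1$ on a grid of side $n-k+1$, and $\Gamma_p$ is a uniformly random subgrid of side $s$. So \eqref{eq:subgrid} applies.
\end{proof}

Consider now a sequence of statistics, indexed by $n$, with arbitrary $d=d_n$. For a quantity $a$ depending on $n$ and $s$, write $a\approx0$ if $\lim_{s\to\infty}\limsup_{n\to\infty}|a|=0$.

\begin{lemma}(Identification of the block components)\label{lem:ident}
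If $J$ is bounded, then $\|\Pi_0T-\E T\|\approx0$, and $\|\Pi_kT-Uf_k\|\approx0$ for each fixed $k\ge1$.
\end{lemma}
\begin{proof}
Let $h$ be reduced of fixed order $m$, with $\binom nm\|h\|^2$ bounded. If $|P|=|I|=m$, then $\Pi_Ph(R_I)=0$ unless $I\in\mathcal I_P$. Thus $\Pi_PUh=X_P^P$, and Lemma \ref{lem:block} gives
\[
\|\Pi_mUh\|^2=(1+O(s^{-1}))\binom qms^m\|h\|^2 .
\]
For fixed $s$ we have $\binom qms^m/\binom nm\to1$. By \eqref{eq:isometry} and Pythagoras' theorem, $\|Uh-\Pi_mUh\|\approx0$.

For statistics of bounded degree and bounded variance, the conclusion now follows from Lemma \ref{lem:rep}(b), because the $\Pi_m$ are mutually orthogonal. In general, fix $\eta>0$. Theorem \ref{thm:jackson} provides statistics $T'$ of bounded degree with $\|T-T'\|\le\eta$. The kernels depend linearly on the statistic, so Lemma \ref{lem:rep}(a) and \eqref{eq:isometry} show that replacing $T$ by $T'$ changes each norm in the statement by at most $2\eta+o(1)$. Since $\eta$ is arbitrary, the lemma follows.
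\end{proof}

\begin{theorem}(Hoeffding expansion, uniformly in $d$)\label{thm:hoeffding}
For every $r\ge1$ and $\epsilon>0$ there is $n_0(r,\epsilon)$ such that for all $n\ge n_0$, all $d$ and every statistic $T$,
\[
\|T-\E T-H_r\|^2\le\Big(\frac1{r+1}+\epsilon\Big)J .
\]
\end{theorem}
\begin{proof}
If $J=0$, then $T$ is constant by \eqref{eq:poincare}. Otherwise scale $T$ so that $J=1$. Along any sequence of such statistics with $n\to\infty$, Lemma \ref{lem:ident} gives
\[
\Big\|T-\E T-H_r-\sum_{k>r}\Pi_kT\Big\|\approx0 .
\]
By \eqref{eq:es}, $\|\sum_{k>r}\Pi_kT\|^2\le1/(r+1)$. Hence $\limsup_n\|T-\E T-H_r\|^2\le1/(r+1)$. As the sequence was arbitrary, the bound is uniform.
\end{proof}

\section{Gaussian approximation of the permutation distribution}

Throughout this section $T=T_n$ is a sequence of statistics and $d=d_n$ is arbitrary.

\medskip\noindent\textbf{Assumption 1} (Stability): $J=n\E\Delta^2$ is bounded.

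\medskip\noindent\textbf{Assumption 2} (Lindeberg condition): $n\E[\Delta^2\,1\{|\Delta|>\epsilon\}]\to0$ for every $\epsilon>0$.

\medskip
Let $\omega(v)=v^{3/2}$ for $0\le v\le1$ and $\omega(v)=(3v-1)/2$ for $v\ge1$. Both $\omega$ and $x\mapsto\omega(x^2)$ are convex, and
\[
\min(v,v^{3/2})\le\omega(v)\le\tfrac32\min(v,v^{3/2}),\qquad\omega(\lambda v)\le\max(1,\lambda^{3/2})\,\omega(v).
\]
In particular $\omega(u+v)\le\sqrt2(\omega(u)+\omega(v))$. The two assumptions imply $n\E\omega(\Delta^2)\to0$. Our first step is to transfer this property to the kernels. For fixed $r$ let
\[
V_i=\sum_{I\ni i,\ |I|\le r}f_{|I|}(R_I)^2 .
\]

\begin{lemma}(No row is influential)\label{lem:lindeberg}
Under Assumptions 1 and 2, $n\E\omega(V_1)\to0$.
\end{lemma}
\begin{proof}
It suffices to treat $V=\sum_{I\ni1,\,|I|=k}f_k(R_I)^2$ for one $k$. In the first two steps $s$ is fixed.

\emph{Step 1: the function $W=T-E_1T$ satisfies $n\E\omega(W^2)\to0$.}
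List the transpositions of $I_1$ in lexicographic order. Every permutation of $I_1$ is the product of a subsequence of this list. So every $\sigma\in\Sym(I_1)^d$ is a product of $\binom s2$ factors, each lying in some $\Sym(\{i,i'\})^d$. For $\tau\in\Sym(\{1,2\})^d$ we have $T(\psi)-T(\psi\tau)=\Delta(\psi)-\Delta(\psi\tau)$, and similarly for other pairs. By telescoping, $T(\psi)-T(\psi\sigma)$ is a sum of at most $s^2$ terms, each distributed as $\pm\Delta$. Averaging over $\sigma$ and using convexity gives $\E\omega(W^2)\le s^6\E\omega(\Delta^2)$.

\emph{Step 2: the function $S=\sum_{P\ni1,\,|P|=k}(\Pi_PT)^2$ satisfies $n\E\omega(S)\to0$.}
Let $\eta_2,\dots,\eta_q$ be independent Bernoulli variables with mean $\gamma$, where $0<k\gamma^2<1$, and put
\[
W_\eta=\prod_{p\ge2:\ \eta_p=0}E_p\,W=\sum_{P\ni1}\Pi_PT\prod_{p\in P\setminus\{1\}}\eta_p .
\]
For fixed $\psi$, expand $W_\eta$ in products of the standardized $\eta_p$. When $P\ni1$ and $|P|=k$, the coefficient indexed by $P\setminus\{1\}$ is
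\[
(\gamma(1-\gamma))^{(k-1)/2}(\Pi_PT+e_P),\qquad e_P=\sum_{P'\supsetneq P}\gamma^{|P'\setminus P|}\Pi_{P'}T .
\]
Bessel's inequality gives $S\le2(\gamma(1-\gamma))^{1-k}\E_\eta W_\eta^2+2\sum_Pe_P^2$. A set $P'\ni1$ of size $k+m$ contains $\binom{k-1+m}m\le k^m$ of the sets $P$. By orthogonality and \eqref{eq:poincare},
\[
n\E\sum_Pe_P^2\le k\gamma^2\,n\|W\|^2\le k\gamma^2sJ .
\]
By Jensen's inequality, $\E\omega(\E_\eta W_\eta^2)\le\E\omega(W^2)$. Let $n\to\infty$, use Step 1, and then let $\gamma\to0$.

\emph{Step 3: from blocks to rows.}
Let $B$ consist of one row from each of $I_1,\dots,I_q$, with $1\in B$. Each $k$-set $P\ni1$ corresponds to one set $I(P)\in\mathcal I_P$ contained in $B$. Summing over these $P$, define
\[
V_B=\sum_Pf_k(R_{I(P)})^2,\qquad
\xi=\sum_P\big(f_k(R_{I(P)})-\E[\Pi_PT\mid\G,R_B]\big)^2 .
\]
Then $V_B\le2\E[S\mid\G,R_B]+2\xi$. We claim that $ns^{k-1}\E\xi\approx0$.

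Take $h=f_k$ in Lemma \ref{lem:block}, and write $\Pi_PT=X_P^P+F_P$ with $F_P=\Pi_P(T-Uf_k)$. Given $\G$, both terms depend only on the blocks in $P$. In each of these blocks $F_P$ is symmetric and centred. Applying the first inequality of \eqref{eq:poincare} in one block after another gives
\[
\|\E[F_P\mid\G,R_B]\|^2\le(s-1)^{-k}\|F_P\|^2 .
\]
By symmetry between the blocks, $\sum_{P\ni1}\|F_P\|^2\le(k/q)\|\Pi_kT-Uf_k\|^2$. Together with the second part of Lemma \ref{lem:block}, this yields
\[
ns^{k-1}\E\xi\le\frac Cs\,n^k\|f_k\|^2+C\|\Pi_kT-Uf_k\|^2 .
\]
The claim follows from Lemmas \ref{lem:rep}(a) and \ref{lem:ident}.

Finally, $V_B$ is the sum of $f_k(R_I)^2$ over the $k$-sets with $1\in I\subset B$. Define $V_{B'}$ likewise for any $q$-set $B'\ni1$. These variables all have the same law, and $V=c\avg_{B'}V_{B'}$, where $c=\binom{n-1}{k-1}/\binom{q-1}{k-1}\le2s^{k-1}$ for large $n$. By convexity,
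\[
n\E\omega(V)\le n\E\omega(cV_B)\le C_s\,n\E\omega(S)+Cns^{k-1}\E\xi\approx0 .
\]
The left side does not depend on $s$, so it tends to zero.
\end{proof}

We are ready for the main result. Write $\mathcal L$ for the law of a random variable. Let $\beta(\mu,\nu)$ be the supremum of $|\int\varphi\,d\mu-\int\varphi\,d\nu|$ over $1$-Lipschitz functions with $|\varphi|\le1$. This distance metrizes weak convergence.

\begin{theorem}(Invariance principle)\label{thm:main}
Let $d=d_n$ be arbitrary, and let the statistics $T=T_n$ satisfy Assumptions 1 and 2. Then for every fixed $r\ge1$,
\[
\E\,\beta\big(\mathcal L(H_r),\mathcal L(G_r\mid\psi)\big)\to0
\]
and
\[
\limsup_{n\to\infty}\E\,\beta\big(\mathcal L(T-\E T),\mathcal L(G_r\mid\psi)\big)\le\limsup_{n\to\infty}\sqrt{\frac J{r+1}} .
\]
In particular there are $r_n\to\infty$ such that $\beta(\mathcal L(T-\E T),\mathcal L(G_{r_n}\mid\psi))\to0$ in probability.
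\end{theorem}
\begin{proof}
The second claim follows from the first and Theorem \ref{thm:hoeffding}, and the last follows by a diagonal argument. To prove the first, fix a bounded function $\varphi$ with three bounded derivatives.

\emph{Step 1: replacing one block at a time.}
Form $X_P^Q$ with the kernel $f_{|P|}$, and set
\[
W_t=\sum_{1\le|P|\le r}X_P^{P\cap[t]},\qquad0\le t\le q .
\]
The proof of Lemma \ref{lem:ident} shows that $\|W_q-H_r\|\approx0$. The sum $W_0$ contains a fraction $1-o(1)$ of the terms of $G_r$ of each order. These terms are orthogonal, so $\|W_0-G_r\|\to0$.

Write $W_t=O_t+\xi_t$ and $W_{t-1}=O_t+\xi_t'$, where $O_t$ collects the sets $P$ that do not contain $t$. Let $\mathcal F_t$ be generated by the rows and multipliers outside $I_t$. Then $O_t$ is $\mathcal F_t$-measurable, and there is an $\mathcal F_t$-measurable function $g$ on $\Gamma_t$ such that
\[
\xi_t=(1-E_t)\sum_{i\in I_t}g(R_i),\qquad\xi_t'=\sum_{i\in I_t}Z_i\,g(R_i).
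\]
Given $\mathcal F_t$, both have mean zero. Their conditional variances are $v_t=s\langle g,M_tg\rangle$ and $v_t'=s\|g\|^2$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\E\varphi(W_t)-\E\varphi(W_{t-1})|\le C\,\E\big[\,|v_t-v_t'|+\omega(\xi_t^2)+\omega(\xi_t'^2)\big].
\end{equation}

\emph{Step 2: the variances.}
Since $v_t\le(1+1/(s-1))v_t'$, we have
\[
\E|v_t-v_t'|\le\E v_t'-\E v_t+\frac2{s-1}\E v_t' .
\]
Terms with different $P$ in $\xi_t$, or in $\xi_t'$, are orthogonal, as is seen by integrating out a block that belongs to only one of them. By Lemma \ref{lem:block}, both $\E v_t$ and $\E v_t'$ equal $(1+O(s^{-1}))\sum_{P\ni t}s^{|P|}\|f_{|P|}\|^2$, with the sum over $|P|\le r$. Hence
\[
\sum_t\E|v_t-v_t'|\le\frac Cs\,|\mathbf f|^2=O(s^{-1}).
\]

\emph{Step 3: the remainders.}
Let $\xi$ be $\xi_t$ or $\xi_t'$, and work conditionally on $\G$. Let $Y_p$ consist of the rows and multipliers in block $p$. Let $u_P(Y)$ be the term of $\xi$ indexed by $P$, before any factor $1-E_p$ is applied. Take an independent copy $Y^-$ of $Y^+=Y$. For a vector $\varepsilon$ of signs, let $Y^\varepsilon$ use the copy $Y_p^{\varepsilon_p}$ in block $p$, and put
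\[
D_P=\sum_{\varepsilon\in\{\pm1\}^P}\Big(\prod_{p\in P}\varepsilon_p\Big)u_P(Y^\varepsilon).
\]
Then $\xi=\E[\sum_PD_P\mid Y^+]$, because $u_P$ is already centred in the blocks that carry multipliers. Exchanging the two copies of block $p$ changes the sign of $D_P$ if $p\in P$ and leaves it unchanged otherwise. So $\sum_PD_P$ has the same law as $\sum_PD_P\prod_{p\in P}\varepsilon_p$ with independent random signs. By Jensen's inequality and (H),
\[
\E\omega(\xi^2)\le C\,\E\omega\Big(\sum_PD_P^2\Big)\le C\,\E\omega\Big(\sum_Pu_P(Y)^2\Big).
\]
The last step uses $\sum_PD_P^2\le4^r\E_\varepsilon\sum_Pu_P(Y^\varepsilon)^2$, convexity, and the fact that $Y^\varepsilon$ has the law of $Y$.

By Cauchy--Schwarz, $u_P^2\le s^r\sum_{I\in\mathcal I_P}f_{|I|}(R_I)^2\zeta_I^2$, where $\zeta_I$ is a product of at most $r$ multipliers. For fixed $a_I\ge0$ with sum $a$, convexity gives $\E\omega(\sum_Ia_I\zeta_I^2)\le\max_I\E\omega(a\zeta_I^2)\le C\omega(a)$. Every set $I$ that occurs here meets $I_t$. Removing the conditioning, we get
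\[
\E\omega(\xi^2)\le C_s\,\E\omega\Big(\sum_{i\in I_t}V_i\Big)\le C_s\,\E\omega(V_1).
\]
Now sum \eqref{eq:taylor} over $t$, let $n\to\infty$ using Lemma \ref{lem:lindeberg}, and then let $s\to\infty$. This proves $\E\varphi(H_r)-\E\varphi(G_r)\to0$.

\emph{Step 4: conditioning on the permutations.}
The function $\Phi=\E[\varphi(G_r)\mid\psi]$ is itself a statistic. Let $G'$ be $G_r$ without the terms that involve row $1$ or $2$. Then $\Phi'=\E[\varphi(G')\mid\psi]$ depends only on $R_3,\dots,R_n$. The difference $G_r-G'$ has mean zero given $\psi,Z_3,\dots,Z_n$, and its second moment given $\psi$ is at most $x=V_1+V_2$. Expanding $\varphi$ to first and to second order gives $|\Phi-\Phi'|\le C\min(\sqrt x,x)$. By \eqref{eq:poincare},
\begin{equation}\label{eq:quench}
\Var\Phi\le n\|\Phi-A_{\{1,2\}}\Phi\|^2\le n\|\Phi-\Phi'\|^2\le Cn\E\omega(V_1)\to0 .
\end{equation}
Thus $\E|\E[\varphi(G_r)\mid\psi]-\E\varphi(H_r)|\to0$.

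The variables $H_r$ and $G_r$ have bounded second moments, so little mass lies outside a large interval. On that interval, the functions defining $\beta$ are uniformly approximated by finitely many smooth functions bounded by $1$. The first claim follows.
\end{proof}

As an example, let $\mathcal F$ be any class of functions bounded by $1$, possibly depending on $n$ and $D$, and consider
\[
T=\sqrt n\,\sup_{g\in\mathcal F}\Big|\int g\,d\hat P_{\psi D}-\int g\,d(\hat P^1\times\dots\times\hat P^d)\Big| ,
\]
where $\hat P_{\psi D}$ is the empirical law of $\psi D$ and the $\hat P^j$ are its marginals. These include the statistics of \cite{romano}, as well as $(n\,\dhsic)^{1/2}$ for kernels bounded by $1$. The marginals do not depend on $\psi$, so $|\Delta|\le4/\sqrt n$. Theorem \ref{thm:main} therefore applies with no entropy condition and no condition on the data.

To approximate $p$-values one also needs the law not to concentrate near a point. For standardized statistics of bounded degree this requires no further assumption.

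\begin{theorem}(Statistics of bounded degree)\label{thm:degree}
Fix $r$ and let $d=d_n$ be arbitrary. If $T=T_n$ has degree at most $r$, has variance $1$ and satisfies Assumption 2, then in probability
\[
\Var(G_r\mid\psi)\to1\qquad\text{and}\qquad\sup_t\big|\Pp(T-\E T\ge t)-\Pp(G_r\ge t\mid\psi)\big|\to0 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:rep}(b) and \eqref{eq:isometry}, Assumption 1 holds, $\|T-\E T-H_r\|\to0$ and $|\mathbf f|\to1$. Theorem \ref{thm:main} gives $\beta(\mathcal L(T-\E T),\mathcal L(G_r\mid\psi))\to0$ in probability.

The statistic $\Phi=(1+\Var(G_r\mid\psi))^{1/2}$ changes by at most $\min(\sqrt x,x)$, with $x=V_1+V_2$, when the terms involving rows $1$ and $2$ are removed. So \eqref{eq:quench} applies to it. Since $\E\Phi^2=1+|\mathbf f|^2\to2$, the first claim follows. By (C), with probability tending to one, $\mathcal L(G_r\mid\psi)$ gives mass at most $C\epsilon^{1/r}$ to every interval of length $\epsilon$. Approximating half-lines by Lipschitz functions, the supremum is then at most $\beta/\epsilon+C\epsilon^{1/r}$ for each $\epsilon\in(0,1)$.
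\end{proof}

Assumption 2 cannot be omitted. For $d=2$, the number of $i$ with $\psi^1(i)=\psi^2(i)$ has degree one and variance one, and its limit is Poisson, whereas $G_1$ is normal given $\psi$.

\section{How many permutations does dHSIC need?}\label{sec:howmany}

\subsection{A $p$-value from one vector of permutations}

The exact $p$-value is $p_D=\Pp(T\ge T(\mathrm{id}))$, where $T(\mathrm{id})$ is the observed statistic. Define
\[
g_1(R_1)=\E[T\mid R_1]-\E T,\qquad g_2(R_1,R_2)=\E[T\mid R_1,R_2]-g_1(R_1)-g_1(R_2)-\E T .
\]
Draw one vector $\psi$, and set
\[
G=\sum_ig_1(R_i)Z_i+\sum_{i<i'}g_2(R_i,R_{i'})Z_iZ_{i'},\qquad
\tilde p=\Pp\big(G\ge T(\mathrm{id})-\E T\mid\psi\big).
\]
Rescaling $T$ does not change $\tilde p$.

For dHSIC, the conditional expectation of each term of \eqref{eq:dhsic} factorizes over the columns. Each factor is computed from a few entries and row sums of a Gram matrix, together with its trace and total. So all coefficients of $G$ cost $O(n^2d)$ operations, the same order as one evaluation of dHSIC. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the matrix $(g_2(R_i,R_{i'}))$, taken with zero diagonal. Rotating $Z$ gives
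\[
G=\sum_l\big(\tfrac12\lambda_l(N_l^2-1)+a_lN_l\big),
\]
where the $N_l$ are independent standard normal variables and the $a_l$ are the coordinates of $(g_1(R_i))_i$ in the eigenbasis. Thus $\tilde p$ is a generalized chi-square tail probability.

\begin{theorem}(One vector of permutations)\label{thm:one}
Under the hypotheses of Theorem \ref{thm:degree} with $r=2$, we have $\tilde p-p_D\to0$ in probability. Moreover, $T-\E T$ is asymptotically standard normal if and only if $\max_l|\lambda_l|\to0$ in probability.
\end{theorem}
\begin{proof}
Write $T=\E T+Uh_1+Uh_2$ as in Lemma \ref{lem:rep}, and condition on $R_1,R_2$. By the first bound in \eqref{eq:subgrid} with $s=n-2$, the terms $h_1(R_i)$ with $i\ge3$ contribute $O(n^{-1})\|h_1\|$ in norm. By Lemma \ref{lem:cov}, the terms $h_2(R_I)$ with $I\ne\{1,2\}$ contribute $O(n^{-1})\|h_2\|$. Since $g_1=f_1$ and $|\mathbf f-\mathbf h|=O(n^{-1})$, we obtain $\|g_2-f_2\|=O(n^{-3/2})$. Hence $\|G-G_2\|=O(n^{-1/2})$. The conclusions of Theorem \ref{thm:degree} therefore hold with $G$ in place of $G_2$, by the same use of (C). This proves the first claim.

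Given $\psi$, the cumulant generating function of $G$ near zero is
\[
\sum_l\Big(-\tfrac12\log(1-z\lambda_l)-\tfrac12z\lambda_l+\frac{z^2a_l^2}{2(1-z\lambda_l)}\Big).
\]
If the variance tends to $1$ and $\max_l|\lambda_l|\to0$, this tends to $z^2/2$. Conversely, the fourth cumulant is at least $3\max_l\lambda_l^4$, and by (H) it tends to zero if the variance is bounded and the law tends to a normal law. Applying these facts along almost surely convergent subsequences proves the second claim.
\end{proof}

\subsection{The Lindeberg condition for a fixed dataset}

Let $d\ge2$. Suppose that the Gram matrix $k^j$ has unit diagonal and entries in $[(1+w_j)^{-1},1]$. Let $\tilde k^j$ be its U-centred version \cite{sr}, that is, the orthogonal projection of its off-diagonal part onto the symmetric off-diagonal arrays with zero row sums. Let $v_j^2$ be the mean square of the off-diagonal entries of $\tilde k^j$.

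\begin{theorem}(dHSIC with any number of variables)\label{thm:dhsic}
Consider a sequence of datasets and kernels as above, with $\sum_{j<l}v_j^2v_l^2>0$ and
\[
\sum_jw_j^2=O(1),\qquad\sum_jw_j=O(\sqrt n),\qquad\sum_{j<l}w_j^2w_l^2=o\Big(\sqrt n\sum_{j<l}v_j^2v_l^2\Big).
\]
Then $\dhsic(\psi D)$, scaled to have variance $1$, satisfies Assumption 2. Consequently Theorems \ref{thm:degree} and \ref{thm:one} apply to it.
\end{theorem}
\begin{proof}
Let $c_j$ be the off-diagonal mean of $k^j$, and take $T=n^2\,\dhsic(\psi D)/\prod_jc_j$. It suffices to show that $n\E\Delta^4/(\Var T)^2\to0$.

Put $\kappa_j=k^j/c_j-1$ off the diagonal, and let $\rho_j(u)$ be the mean of $\kappa_j(u,v)$ over $v\ne u$. Both have mean zero and are bounded by $w_j$. Also $m_j/c_j=b_j+(1-1/n)\rho_j$ for a constant $b_j\in[1,1+w_j/n]$. For $S\subset[d]$, let $\kappa_S$, $\rho_S$ and $w_S$ denote products over $j\in S$. Expanding \eqref{eq:dhsic} gives $T=\E T+\sum_{S\ne\emptyset}T_S$, where
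\[
T_S=\sum_{i\ne i'}\kappa_S(R_i,R_{i'})-2\mu_S\sum_i\rho_S(R_i),\qquad\mu_S=n(1-1/n)^{|S|}\prod_{j\notin S}b_j .
\]
The second hypothesis gives $n-|S|\le\mu_S\le n+C\sqrt n$. The statistic $T_S$ depends only on the columns in $S$ and has mean zero in each of them. It therefore vanishes when $|S|=1$.

Given $R_1$, the sum $L=\sum_{i\ne1}\kappa_S(R_1,R_i)-(n-1)\rho_S(R_1)$ is a centred statistic of the other rows. It changes by at most $4w_S$ when two of them are reshuffled. Applying \eqref{eq:poincare} conditionally to $L$ and to $L^2$ gives
\[
\E[L^2\mid R_1]\le16nw_S^2,\qquad\Var(L^2\mid R_1)\le64nw_S^2\,\E[L^2\mid R_1].
\]
So $\|L\|_4\le C\sqrt n\,w_S$. The terms of $T_S$ that involve row $1$ or $2$ add up to $2L$, the analogous sum for row $2$, and a remainder bounded by $C(\sqrt n+|S|)w_S$. Hence $\Delta_S=T_S-A_{\{1,2\}}T_S$ satisfies $\|\Delta_S\|_4\le C|S|\sqrt n\,w_S$.

Like $T_S$, the function $\Delta_S$ depends only on the columns in $S$ and is centred in each. Applying (R) to one column after another,
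\[
\|\Delta\|_4^2\le\sum_{|S|\ge2}3^{|S|}\|\Delta_S\|_4^2\le Cn\sum_{|S|\ge2}12^{|S|}w_S^2\le Cn\,e^{12\sum_jw_j^2}\sum_{j<l}w_j^2w_l^2 .
\]

For the variance, use Lemma \ref{lem:rep}(b) with $h_2$ the reduced part of $K=2\prod_j(k^j/c_j)$. The kernels $\tilde k^j\tilde k^l$ with $j<l$ are reduced and mutually orthogonal. Their norms are $v_jv_l$, and their inner products with $K$ are $2v_j^2v_l^2/(c_jc_l)$. By Bessel's inequality, $\|h_2\|^2\ge4\sum_{j<l}v_j^2v_l^2$. So $\Var T\ge n^2\sum_{j<l}v_j^2v_l^2$ for large $n$, and
\[
\frac{n\E\Delta^4}{(\Var T)^2}\le C\bigg(\frac{\sum_{j<l}w_j^2w_l^2}{\sqrt n\sum_{j<l}v_j^2v_l^2}\bigg)^2\to0 .\qedhere
\]
\end{proof}

\subsection{Random data}

The hypotheses of Theorem \ref{thm:dhsic} concern only the marginal samples, so they can be checked without knowing how the variables depend on each other.

\begin{theorem}(Gaussian kernels)\label{thm:gauss}
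Fix $\nu>0$ and let $d=d_n\ge2$ be arbitrary. Let $D$ consist of $n$ independent draws from any law on $[0,1]^d$, possibly depending on $n$, whose coordinates have variance at least $\nu$. For each variable use the kernel $\exp(-(x-y)^2/b)$, where $b=b_n\ge4\max(\sqrt d,\,d/\sqrt n)$ is nonrandom. Then for dHSIC, $\tilde p-p_D\to0$ in probability over $D$ and $\psi$.
\end{theorem}
\begin{proof}
We may take $w_j=2/b$, and then the first two hypotheses of Theorem \ref{thm:dhsic} hold.

The kernel equals $\sum_{m\ge0}e_m(x)e_m(y)$, where $e_m(x)=((2/b)^m/m!)^{1/2}x^me^{-x^2/b}$. For a coordinate $X$, the population HSIC of $X$ with itself is
\[
\sum_{m,m'}\operatorname{Cov}(e_m(X),e_{m'}(X))^2\ge(\Var e_1(X))^2\ge\Big(\frac{2\nu}{9b}\Big)^2,
\]
because $xe^{-x^2/b}$ has derivative at least $1/3$ on $[0,1]$. The quantity $v_j^2(n-1)/(n-3)$ is the unbiased estimator of this number, a U-statistic of order four \cite{song,sr}. Its kernel is bounded by $C/b^2$, since U-centring removes constants. So its variance is $O(n^{-1}b^{-4})$, and Chebyshev's inequality gives $\Pp(v_j<\nu/(9b))=O(n^{-1})$, uniformly in $j$.

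By Markov's inequality, with probability $1-O(n^{-1})$ more than half of the columns satisfy $v_j\ge\nu/(9b)$. On this event $\sum_{j<l}w_j^2w_l^2\le C\sum_{j<l}v_j^2v_l^2$. Theorem \ref{thm:dhsic} applies to every sequence of datasets in these events, and hence uniformly over them.
\end{proof}

Under these hypotheses, for all $\alpha$ and $\epsilon>0$,
\[
\Pp(p_D\le\alpha-\epsilon)-o(1)\le\Pp(\tilde p\le\alpha)\le\Pp(p_D\le\alpha+\epsilon)+o(1).
\]
The test that rejects when $\tilde p\le\alpha$ therefore has asymptotic level $\alpha$. Under every such sequence of alternatives it matches the power of the test that enumerates all $(n!)^{d-1}$ vectors, up to an arbitrarily small change of level. Unlike that test, it is not guaranteed to have the correct level for finite $n$.

\section{Conclusion}

We have shown that stable statistics of a permuted dataset have a Hoeffding expansion whose remainder is controlled uniformly in the number of variables. If a Lindeberg condition also holds, their permutation distribution is asymptotically that of a Gaussian polynomial built from one permuted dataset. Both assumptions concern only the effect of reshuffling two observations. For dHSIC with the kernels and data of Section \ref{sec:howmany}, this gives a consistent estimate of the exact $p$-value from one vector of permutations, and a criterion for when a normal approximation is valid. The invariance principle is qualitative: we have not proved a rate of convergence, nor relative accuracy for very small $p$-values.

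\end{document}
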